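# Short Proofs for CSPs Learnable with Few Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Bessiere, Carbonnel and Katsirelos bounded the number of partial membership queries needed to learn a constraint network in terms of the chain length of its language. They deduced that a binary language is either learnable with $O(n\log n)$ such queries or requires $\Omega(n^2)$ yes/no queries of any kind. We prove both theorems from the definitions in about a page, using only the pigeonhole principle and the dimension of a vector space. We then give a direct proof of their result on Mal'tsev derivations. Finally, we replace the Ruzsa–Szemerédi theorem in their treatment of ternary languages with an elementary induction, which improves $o(n^2)$ to $O(n^{2-\delta})$.

## 1 Introduction

Recognising a solution to a combinatorial problem is often easier than writing constraints that describe all solutions. Constraint acquisition exploits this by building the constraints from a user's answers to simple questions. In the model of (Bessiere et al. 2013), a question assigns values to some of the $n$ variables, and the user says whether these values already violate a constraint. The number of questions needed depends on the language $\Gamma$ from which the constraints are drawn.

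Bessiere, Carbonnel and Katsirelos (2020), henceforth BCK, showed that $O(\mathrm{CL}_\Gamma(n)\log n)$ questions suffice, where $\mathrm{CL}_\Gamma(n)$ is the size of a longest chain of solution sets (their Theorem 7). From this they obtained a dichotomy for binary languages (their Theorem 13).

Their proof has two layers. The learner calls the recursive procedure `FindScope` of (Bessiere et al. 2013) and maintains two lists of constraints, each with its own invariant and its own chain argument. The chain length of the efficiently learnable binary languages, called *rectangular*, is then bounded algebraically. Each relation is embedded in a Mal'tsev relation on a larger domain using two lemmas of Kazda (2011), a lemma of Bulatov and Dalmau (2006) is applied, and the bounds for the separate relations are combined.

Known ideas already shorten the second layer. A rectangular relation expresses equality between two labels, a description that goes back to Riguet (1948). Reductions to graph cuts and to equality have been used for sparsification (Filtser and Krauthgamer 2017; Butti and Živný 2020), and relabelling is part of the framework of Carbonnel (2022) for redundancy. The shortest earlier route to the dichotomy that we know of makes this substitution, one relation at a time, and keeps the rest of BCK's argument.

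Our first and main contribution is a proof that simplifies both layers and imports no lemma. It consists of Sections 3 and 5. The learner follows the same general strategy as BCK's, but it only records a set below the target and a set above it. The successive values of these two sets form a *single* chain, and this one fact gives correctness, termination and the number of rounds. A pigeonhole step replaces `FindScope`. For rectangular languages, one dimension count treats all relations at once and gives $\mathrm{CL}_\Gamma(n)\le(|D|-1)n+2$ over a domain $D$. This bound is optimal and independent of the number of relations. The quadratic lower bound was already simple, and we keep BCK's construction for it.

Mal'tsev operations thus play no part in the dichotomy. They remain useful in higher arities, and our second contribution is a self-contained proof that languages with a Mal'tsev derivation are learnable with $O(n\log n)$ queries (BCK's Theorem 11). This proof condenses the known argument.

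Third, BCK used the theorem of Ruzsa and Szemerédi (1978) to show that ternary languages preserved by the partial Pixley operation have VC-dimension $o(n^2)$ (their Theorem 18). For the particular relation in their example, the bound has since been lowered to $O(n^{3/2}\log n)$ (Brakensiek and Guruswami 2025) and eventually to $O(n^{4/3})$ (Brakensiek et al. 2026). We give an elementary proof of a bound $O(n^{2-\delta})$ for the whole class, with $\delta>0$ depending only on $|D|$. It applies even to chain length, so these languages are learnable with a subquadratic number of queries. We are not aware of an earlier proof of this strengthening.

## 2 Preliminaries

**CSP.** A language $\Gamma$ is a finite set of relations on a finite nonempty domain $D$. It is fixed throughout, and hidden constants may depend on it. Let $X=\{x_1,\dots,x_n\}$ be a set of variables. A *constraint* consists of a relation $R\in\Gamma$ and a tuple of variables of matching length, its *scope*. An assignment $\phi\in D^X$ *satisfies* the constraint if it maps the scope into $R$, and *violates* it otherwise. An *instance* is a set of constraints, and its *solutions* are the assignments satisfying all of them.

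**Constraint acquisition.** The learner knows $\Gamma$ and $X$, and must output an instance over $\Gamma$ with the same solution set $T$ as a hidden target instance over $\Gamma$. A *partial membership query* is an assignment to a subset $Y\subseteq X$. It is *rejected* if it violates a target constraint whose scope lies in $Y$, and *accepted* otherwise. A *Boolean query* is any question about the target with a yes/no answer. As in BCK, we count queries in the worst case and do not restrict computation time.

**c-definitions.** A subset of $D^X$, or the corresponding $n$-ary relation, is *c-definable* if it is the solution set of an instance over $\Gamma$. The c-definable sets include $D^X$ and are closed under intersection. Hence every $S\subseteq D^X$ lies in a least c-definable set $\mathrm{cl}(S)$.

The *chain length* $\mathrm{CL}_\Gamma(n)$ is the largest number of members in a strictly nested sequence of c-definable subsets of $D^X$. (BCK allow at most $n$ variables. This gives the same number, since unconstrained variables can be added.) The *VC-dimension* $\mathrm{VC}_\Gamma(n)$ is the largest size of a set $W\subseteq D^X$ all of whose subsets have the form $W\cap S$ with $S$ c-definable.

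The remaining notions are used only in Sections 4 and 6.

**Staircases.** A *staircase* of length $m$ is a sequence of constraints $c_1,\dots,c_m$, with assignments $\phi_1,\dots,\phi_m$, such that $\phi_j$ violates $c_j$ and satisfies $c_i$ for all $i<j$. Every subsequence of a staircase is a staircase. This view of chain length is standard (Brakensiek and Guruswami 2025; Brakensiek, Guruswami, and Putterman 2026).

**Observation 1.** *There is a staircase over $\Gamma$ of length $\mathrm{CL}_\Gamma(n)-1$.*

*Proof.* Let $S_0\supsetneq\dots\supsetneq S_m$ be a longest chain. Pick $\phi_j\in S_{j-1}\setminus S_j$, and let $c_j$ be a constraint violated by $\phi_j$ in an instance defining $S_j$. For $i<j$ we have $\phi_j\in S_i$, so $\phi_j$ satisfies $c_i$. □

**Partial polymorphisms.** A ternary partial operation *preserves* a relation $R$ if, applied coordinatewise to three tuples of $R$, it returns a tuple of $R$ whenever it is defined in every coordinate.

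## 3 Learning along a single chain

We first show how to cut a non-solution away from the target. The step of discarding one block at a time is familiar from delta debugging (Zeller and Hildebrandt 2002).

**Lemma 2.** *Given $\phi\in D^X\setminus T$, one can find with $O(\log n)$ partial membership queries a c-definable set $K$ such that $T\subseteq K$ and $\phi\notin K$.*

*Proof.* Let $r\ge1$ bound the arities in $\Gamma$. We maintain a set $Y$, initially $X$, such that $\phi|_Y$ is rejected. While $|Y|>r$, split $Y$ into $r+1$ blocks as evenly as possible. The scope of a violated target constraint inside $Y$ misses one of the blocks. So with at most $r+1$ queries we find a block whose removal leaves $\phi|_Y$ rejected, and we remove it. Each block has at least $\lfloor |Y|/(r+1)\rfloor\ge|Y|/(2r+2)$ variables, so $|Y|\le r$ after $O(\log n)$ steps.

Now query all assignments to $Y$, of which there are at most $|D|^r$, and let $K=\{\psi\in D^X:\psi|_Y\text{ is accepted}\}$. This set is defined by the target constraints whose scopes lie in $Y$. It contains $T$ and excludes $\phi$. □

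The learner squeezes $T$ between two bounds, in the manner of version spaces (Mitchell 1982). The lower bound is updated as in the closure algorithm (Helmbold, Sloan, and Warmuth 1990).

**Theorem 3** (BCK, Theorem 7)**.** *Every language $\Gamma$ is learnable with $O(\mathrm{CL}_\Gamma(n)\log n)$ partial membership queries.*

*Proof.* We maintain c-definable sets $A\subseteq T\subseteq B$, starting from $A=\mathrm{cl}(\emptyset)$ and $B=D^X$. While $A\ne B$, query any $\phi\in B\setminus A$.

- If $\phi$ is accepted, replace $A$ with $\mathrm{cl}(A\cup\{\phi\})$. This lies in $T$ because $T$ is c-definable.
- If $\phi$ is rejected, replace $B$ with $B\cap K$, where $K$ is given by Lemma 2.

After $p$ rounds of the first kind and $l$ of the second, the values taken by the two sets satisfy
$$A_0\subsetneq\dots\subsetneq A_p\subseteq T\subseteq B_l\subsetneq\dots\subsetneq B_0 .$$
Hence $p+l<\mathrm{CL}_\Gamma(n)$, and each round costs $O(\log n)$ queries. When the loop ends we have $A=T$, and we output any instance defining $A$. □

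## 4 Languages with a Mal'tsev derivation

This section is not needed for the dichotomy. A total ternary operation $\mu$ is *Mal'tsev* if $\mu(a,b,b)=\mu(b,b,a)=a$ for all $a,b$. Building on the embeddings of Lagerkvist and Wahlström (2017), BCK say that $\Gamma$ has a *Mal'tsev derivation* if there is a language $\hat\Gamma$ on a finite domain $\hat D\supseteq D$ such that:

- every relation of $\Gamma$ is c-definable over $\hat\Gamma$;
- every relation of $\hat\Gamma$ is preserved by a Mal'tsev operation, which may depend on the relation.

**Theorem 4** (BCK, Proposition 10 and Theorem 11)**.** *A language with a Mal'tsev derivation has linear chain length and is learnable with $O(n\log n)$ partial membership queries.*

The labels in the proof are the signature triples of Bulatov and Dalmau (2006). We need only one step of their argument.

*Proof.* By Observation 1 and Theorem 3, it suffices to show that staircases over $\Gamma$ have length $O(n)$. Each constraint $c_j$ of such a staircase is a conjunction of constraints over $\hat\Gamma$. Replacing it with a conjunct violated by $\phi_j$ gives a staircase over $\hat\Gamma$, which splits into at most $|\hat\Gamma|$ staircases using one relation each.

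So consider a staircase $(c_j,\phi_j)_{j\le m}$ whose only relation is preserved by a Mal'tsev operation $\mu$. The solution set $S_i\subseteq\hat D^X$ of $c_1,\dots,c_i$ is closed under $\mu$ and excludes $\phi_i$. For $i<m$ it contains $\phi_m$, so we can choose $\psi_i\in S_i$ agreeing with $\phi_i$ on the longest possible prefix of $x_1,\dots,x_n$. Give $i$ the label $(k,\phi_i(x_k),\psi_i(x_k))$, where $x_k$ is the first variable on which they differ.

Suppose that $i<j<m$ have the same label. Then $\psi_i,\psi_j,\phi_j\in S_i$, so $\mu(\psi_i,\psi_j,\phi_j)\in S_i$. Before $x_k$ we have $\psi_j=\phi_j$, so this assignment agrees with $\psi_i$ and hence with $\phi_i$. At $x_k$ we have $\psi_i=\psi_j$, so its value is $\phi_j(x_k)=\phi_i(x_k)$. This contradicts the choice of $\psi_i$. The labels are therefore distinct, and $m-1\le n|\hat D|^2$. □

## 5 The dichotomy for binary languages

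A binary relation $R$ is *rectangular* if $(a,b),(a,b'),(a',b)\in R$ implies $(a',b')\in R$. A binary language is rectangular if all its relations are.

**Theorem 5** (BCK, Theorem 13, with explicit constants)**.** *Let $\Gamma$ be a binary language on $D$.*

1. *If $\Gamma$ is rectangular, then $\mathrm{CL}_\Gamma(n)\le(|D|-1)n+2$, and $\Gamma$ is learnable with $O(n\log n)$ partial membership queries.*
2. *Otherwise, learning $\Gamma$ requires at least $\lfloor n^2/4\rfloor$ Boolean queries.*

The first part combines the description of rectangular relations by labels with a rank argument of the kind used in kernelization (Jansen and Pieterse 2019).

*Proof.* (1) Let $R\in\Gamma$, and call $\{b:(a,b)\in R\}$ the *row* of $a$. Rectangularity says that two rows that meet are equal. Number the distinct nonempty rows $1,2,\dots$. Let $f(a)$ be the number of the row of $a$, or $0$ if that row is empty. Let $g(b)$ be the number of the row containing $b$, or $-1$ if there is none. Then $\phi$ satisfies the constraint $(R,(x,y))$ if and only if
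$$f(\phi(x))-g(\phi(y))=0 .$$

The left side belongs to the real vector space $V$ of all functions $\phi\mapsto\sum_{x\in X}h_x(\phi(x))$ with $h_x:D\to\mathbb R$. Fix $d_0\in D$. The space $V$ is spanned by the constant $1$ and the indicators of $\phi(x)=d$ for $x\in X$ and $d\ne d_0$, so $\dim V\le(|D|-1)n+1$.

Every c-definable set $S$ is the common zero set of some members of $V$. It is therefore the common zero set of the subspace $V_S$ of all members that vanish on $S$. Thus a strict chain of c-definable sets gives a strict chain of subspaces, which has at most $\dim V+1$ members. The query bound follows from Theorem 3.

(2) Take $R\in\Gamma$ with $(a,b),(a,b'),(a',b)\in R$ and $(a',b')\notin R$. Split $X$ into parts $U$ and $W$ of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$, and consider the $\lfloor n^2/4\rfloor$ constraints $(R,(u,w))$ with $u\in U$ and $w\in W$. Each can be violated alone: assign $a'$ to $u$, $b'$ to $w$, $a$ to the rest of $U$, and $b$ to the rest of $W$. The subsets of these constraints therefore have $2^{\lfloor n^2/4\rfloor}$ distinct solution sets. A learner asking at most $k$ Boolean queries has at most $2^k$ possible outputs, so $k\ge\lfloor n^2/4\rfloor$. □

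Unary relations may be added to $\Gamma$ without changing the proof, since a unary constraint is also the zero set of a member of $V$.

**Example 1.** The bound on chain length is attained. Let $\Gamma$ consist of the rectangular relations $(D\setminus\{a\})\times D$ for $a\in D$. On the scope $(x,x)$, such a relation forbids the value $a$ for $x$. Starting from $D^X$, we can forbid $(|D|-1)n$ values one at a time until a single assignment remains, and then forbid one more. The resulting chain has $(|D|-1)n+2$ members.

## 6 Ternary languages

The *partial Pixley operation* $p^*$ on $D$ is given by $p^*(a,b,b)=p^*(b,b,a)=p^*(a,b,a)=a$, and is undefined on three distinct values. The following theorem contains BCK's Theorem 18.

**Theorem 6.** *Let $\Gamma$ be a ternary language whose relations are preserved by $p^*$. Put $q=|D|$ and $\delta=1/(6q^3+2)$. Then $\mathrm{VC}_\Gamma(n)<\mathrm{CL}_\Gamma(n)=O(n^{2-\delta})$, and $\Gamma$ is learnable with $O(n^{2-\delta}\log n)$ partial membership queries.*

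From BCK we keep the use of one equivalence relation per position, and the observation that only linearly many equivalences between variables can matter. They apply the Ruzsa–Szemerédi theorem to a graph built on the variables. We work instead with a fixed graph built on the domain, and use the last assignment of a staircase to split the preceding constraints.

Fix $R\in\Gamma$. For $i\in\{1,2,3\}$, write $a\equiv_i a'$ if exchanging $a$ and $a'$ in position $i$ of a triple never affects its membership in $R$. These are equivalence relations, and the membership of a triple depends only on its three classes. Let $G$ be the tripartite graph whose $i$-th part is the set of classes of $\equiv_i$. Two classes in different parts are adjacent if some tuple of $R$ has its corresponding entries in them.

**Lemma 7.** *A triple belongs to $R$ if and only if its classes form a triangle of $G$. No two triangles of $G$ share an edge.*

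*Proof.* We first show that two tuples of $R$ that are equivalent in two positions are equivalent in the third. By symmetry, and after exchanging equivalent values, we may take them to be $(a,b,d)$ and $(a',b,d)$. Whenever $(a,b',d')\in R$, we have
$$p^*\big((a',b,d),(a,b,d),(a,b',d')\big)=(a',b',d')\in R .$$
The same holds with $a$ and $a'$ exchanged, so $a\equiv_1a'$.

Every tuple of $R$ gives a triangle. Conversely, if the classes of $a,b,d$ form a triangle, then $R$ contains tuples $(a,b,d')$, $(a,b',d)$ and $(a',b,d)$. Applying $p^*$ to them in this order gives $(a',b,d')\in R$. Comparison with $(a,b,d')$ shows $a\equiv_1a'$, and so $(a,b,d)\in R$. The second assertion now follows from the first paragraph. □

Put $\theta=(2-\delta)/3$, and note that $1/2<\theta<1$.

**Lemma 8.** *Give the vertices of $G$ nonnegative weights $w$ that sum to $1$ on each part. For a triangle $t$, let $w(t)$ be the product of its three weights. Then $\sum_t w(t)^\theta\le1$.*

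*Proof.* Let $s$ be the largest product $w(u)w(v)$ over non-adjacent vertices in different parts, or $0$ if there are none. We show that
$$\sum_t w(t)^{2/3}\le1-\frac s3\qquad\text{and}\qquad\sum_t w(t)^{1/2}\le1+q^3s .$$

By the AM–GM inequality, $w(t)^{2/3}$ is at most the average of $w(u)w(v)$ over the three edges of $t$. The triangles are edge-disjoint, and the products over all pairs in different parts sum to $3$. This gives the first inequality.

There are at most $q^2$ triangles and $\sum_tw(t)\le1$, so $\sum_tw(t)^{1/2}\le q$ by Cauchy–Schwarz. This gives the second inequality when $s\ge1/q^2$. When $s<1/q^2$, choose a heaviest vertex in each part. These three vertices have weights at least $1/q$, so they form a triangle $t_0$. Any other vertex is non-adjacent to one of the two vertices of $t_0$ outside its own part, and hence has weight at most $qs$. Any other triangle $t$ contains at least two such vertices, so $w(t)^{1/2}\le qs$. The second inequality follows.

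Finally, let $\lambda=1/(3q^3+1)$, so that $\theta=\lambda/2+2(1-\lambda)/3$. Weighted AM–GM gives $w(t)^\theta\le\lambda w(t)^{1/2}+(1-\lambda)w(t)^{2/3}$. Summing over $t$ gives at most $1+s\big(\lambda q^3-(1-\lambda)/3\big)=1$. □

*Proof of Theorem 6.* Consider a staircase $(c_j,\phi_j)_j$ that uses only $R$. We first delete at most $3n$ constraints so that any two remaining scopes agree in at most one position.

For each $c_j$ whose scope $(x,y,z)$ is preceded by a scope of the form $(x',y,z)$, choose one such predecessor and draw an edge $xx'$. The assignment $\phi_j$ satisfies exactly one of these two constraints, so $\phi_j(x)\not\equiv_1\phi_j(x')$. Every later $\phi_k$ satisfies both, so $\phi_k(x)\equiv_1\phi_k(x')$ by Lemma 7. Hence no edge joins two variables already connected by earlier edges, and fewer than $n$ edges are drawn. Delete these constraints $c_j$, and treat the other two positions in the same way.

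Now take any staircase over $\{R\}$ of length $m\ge1$ in which any two scopes agree in at most one position. Let $n_i$ be the number of variables occurring in position $i$, and let $N=n_1n_2n_3$. We prove by induction on $m$ that
$$m+1\le2N^\theta .$$
This is clear for $m=1$. For $m\ge2$, and for each class $u$ of $\equiv_i$, let $w(u)$ be the fraction of the $n_i$ variables in position $i$ that $\phi_m$ maps into $u$. By Lemma 7, $\phi_m$ sends each of the scopes of $c_1,\dots,c_{m-1}$ to a triangle, but not the scope of $c_m$. Let $m_t$ be the number of scopes sent to the triangle $t$.

*Case 1: at least two of the $m_t$ are positive.* The constraints sent to $t$ form a shorter staircase whose three variable counts have product at most $w(t)N$. By induction and Lemma 8,
$$m+1=2+\sum_tm_t\le\sum_{t:\,m_t>0}(m_t+1)\le2N^\theta\sum_tw(t)^\theta\le2N^\theta .$$

*Case 2: exactly one $m_t$ is positive.* In some position, say the first, the variable of $c_m$ is sent to a class outside $t$. No earlier scope has this variable in that position. Induction applied to $c_1,\dots,c_{m-1}$, followed by Bernoulli's inequality, gives
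$$m\le2N^\theta(1-1/n_1)^\theta\le2N^\theta-2\theta N^\theta/n_1 .$$
Each scope is determined by its last two variables, so $n_1\le m\le n_2n_3$ and hence $N\ge n_1^2$. Since $\theta>1/2$, the subtracted term is at least $1$. This completes the induction.

A staircase over $\{R\}$ thus has length at most $3n+2n^{3\theta}=3n+2n^{2-\delta}$. Splitting the staircase of Observation 1 by relation gives $\mathrm{CL}_\Gamma(n)=O(n^{2-\delta})$, and Theorem 3 gives the query bound.

Lastly, let $W=\{\psi_1,\dots,\psi_k\}$ attain the VC-dimension, and choose c-definable sets $S_j$ with $W\cap S_j=W\setminus\{\psi_j\}$. Then $D^X\supsetneq S_1\supsetneq S_1\cap S_2\supsetneq\cdots$ is a chain with $k+1$ members, so $\mathrm{VC}_\Gamma(n)<\mathrm{CL}_\Gamma(n)$. □

## 7 Conclusion

The chain-length bound on constraint acquisition follows from one chain passing through the target, and the binary dichotomy then needs only a dimension count and a count of solution sets. For ternary languages preserved by $p^*$, an elementary induction gives a polynomial saving. Two questions remain. Can the saving $\delta$ in Theorem 6 be made independent of the domain? And, now that chain length is known to grow faster than VC-dimension for some languages (Brakensiek, Guruswami, and Putterman 2026), can the latter replace the former in Theorem 3?
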